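# Linear Regressions with Combined Data When the Datasets Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the regression of an outcome on covariates recorded in another dataset, when records cannot be matched and no exclusion restriction is imposed. With independent samples, the sharp bounds are known and often wide. We show that they can collapse to a point once the datasets share one unit in each of many cells, even though nobody knows which unit it is. If the outcome follows a location-scale model with arbitrary cell effects and, for instance, normal, lognormal or bounded errors, eight outcomes per cell identify the regression. For general regular families of cell distributions, we obtain a necessary and sufficient condition for identification in large cells: in one of the two datasets, no bounded score moves the cell mean. When it fails, we derive the limiting identified set in leading cases. None of our point-identification results restricts the dependence between outcome and covariates.

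## 1 Introduction

What do two unmatched datasets reveal about the regression of a variable $Y$ in the first on variables $X$ in the second? D'Haultfœuille, Gaillac and Maurel (2024, DGM hereafter) answer this question when the data identify the distributions of $(Y,W)$ and $(X,W)$, where $W$ collects the variables common to both. Their sharp bounds come from rearranging $X$ and $Y$ within each cell defined by $W$. The bounds avoid the exclusion restriction behind two-sample two-stage least squares, but they are wide unless $W$ predicts $X$ or $Y$ very well.

This describes independent samples. Many datasets that cannot be matched nevertheless contain some of the same people. The sampling errors of the two datasets are then correlated within each cell, and this correlation reflects the individual-level dependence we wish to learn. It is, however, confounded with the correlation between cell effects, which is of a larger order and unrestricted. We determine when the two can be separated.

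We first observe that any restriction satisfied by the cell distributions of one variable produces an instrument. A statistic that would equal zero in an infinite cell is pure sampling noise, so it is uncorrelated with every cell effect. Unlike an exclusion restriction, this property can be verified from the data.

Our first main result concerns location-scale models, the case in which DGM show that their estimator with continuous $W$ reaches the sharp bound. We let location and scale vary freely across cells and leave the error distribution unknown. Under a condition met by most familiar error distributions, eight outcomes and one shared unit per cell point-identify the regression.

Our second main result gives the general criterion. For regular families of cell distributions, the regression is identified in large cells if and only if, in one of the two families, no *bounded* score moves the mean. Normal cells pass this test and logistic cells fail it. Our third result describes what is lost when it fails. In leading cases, the only couplings that remain indistinguishable from the true one differ from it by sums of products of bounded scores. DGM's bounds reappear when every direction is a score. We close with a confidence set that is valid in finite samples and shrinks to the identified set.

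**Related literature.** Bounds under data combination go back to Duncan and Davis (1953) and Cross and Manski (2002). For regression coefficients, see Pacini (2019), DGM and Fan et al. (2025). These bounds use only the marginal distributions in each cell. Point identification in ecological inference usually rests on a restriction on the unobserved joint distribution, as in Goodman (1953) or McCartan and Kuriwaki (2025).

It is well known that unmatched lists of the same units carry information about dependence. See DeGroot and Goel (1980) and Jiao, Wu and Xu (2025) for a single "broken sample". Hamdan and Nasro (1986) and Shang, Tsao and Zhang (2025) estimate a joint distribution from the margins of many tables, and Busa-Fekete et al. (2023) use the same covariance to learn from label proportions. In these papers all groups are drawn from one distribution, which removes the confounding that we address. Hoxby (2000) uses chance variation in group composition to estimate peer effects.

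On the technical side, eliminating cell effects through moment restrictions is in the spirit of Bonhomme (2012). The first step in the proof of Theorem 1 follows classical characterizations by invariant statistics (Prokhorov, 1965; Kotlarski, 1967). Our converse rests on a differential equation akin to the ultrahyperbolic equation of John (1938).

**Outline.** Section 2 describes the set-up. Section 3 contains the identification results and Section 4 turns to inference. Section 5 concludes. All proofs are in the appendix.

## 2 Set-up and motivation

### 2.1 Set-up

The common variables divide the units into cells. Each cell has its own distribution $\pi$ of $(X,Y)\in\mathbb R^p\times\mathbb R$, with marginals $G$ for $X$ and $F$ for $Y$. The intercept and any common regressors are components of $X$ that are constant within cells. A *population* $P$ is a distribution of $\pi$ across cells such that $E(\|X\|^2+Y^2)<\infty$. We are interested in

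$$b(P)=E[XX']^{-1}E[XY],$$

and we take $E[XX']$ to be nonsingular whenever we write $b(P)$.

**Assumption 1.** *Cells are i.i.d. Given $\pi\sim P$, a cell contains $n+m-q$ independent units with distribution $\pi$. One dataset lists $Y$ for $n$ of them, the other lists $X$ for $m$ of them, and $q\ge1$ units belong to both lists. The two lists are independently shuffled. The numbers $(n,m,q)$ are known.*

If these numbers vary across cells, one can condition on them. We write $\widetilde P\sim P$ if two populations generate the same distribution of the pair of lists, and $\widetilde E$ for expectations under $\widetilde P$. The identified set is

$$\mathcal B(P)=\{b(\widetilde P):\widetilde P\sim P\}.$$

The alternative $\widetilde P$ is unrestricted. Hence, the conditions on $P$ below describe when the data are informative, and the researcher does not need to maintain them.

Let $\mathcal B^0(P)$ be the set of coefficients obtained by replacing each $\pi$ with any coupling of its marginals. This is DGM's set. For $d\in\mathbb R^p$, let $\eta=d'E[XX']^{-1}X$, so that $d'b(P)=E[\eta Y]$. They show that

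$$\max_{b\in\mathcal B^0(P)}d'b=E\int_0^1F^{-1}_{\eta|\pi}(u)F^{-1}_{Y|\pi}(u)\,du,$$

where $F^{-1}_{\cdot|\pi}$ denotes a within-cell quantile function. If $q$ were zero, no point of $\mathcal B^0(P)$ could be ruled out.

### 2.2 Motivation

**A survey nested in a register.** The outcome comes from an anonymous survey and the covariates from a register covering everyone in each school, firm or neighborhood. Then $q=n$.

**Two enumerations of one population.** A cohort appears in two censuses that can be grouped by name and birthplace but not linked. Absent attrition, $q=n=m$. The same holds when two files on the same people are released without identifiers.

## 3 Identification

We write $Gg=\int g\,dG$, and $hG$ for the measure with density $h$ with respect to $G$. Within-cell variances and covariances are denoted by $V_G$, $V_F$ and $\mathrm{Cov}_\pi$. A bar denotes an average over a list. Finally, $\epsilon=q/(nm)$.

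### 3.1 Simple bounds

A *polynomial* of degree $k\le m$ is a map $t(G)=G^{\otimes k}T$, for some kernel $T$. Let $\hat t$ be the corresponding U-statistic on the $X$ list, and let

$$\dot t_G(x)=\sum_{j=1}^kE_G[T(X_1,\dots,X_k)\mid X_j=x].$$

**Lemma 1.** *Suppose that Assumption 1 holds. For square-integrable $T$ and $\psi$,*

$$E\big[\hat t\;\overline{\psi(Y)}\mid\pi\big]=t(G)\,F\psi+\epsilon\,\mathrm{Cov}_\pi\big(\dot t_G(X),\psi(Y)\big).\tag{1}$$

*The same holds with the two lists exchanged.*

The first term in (1) is the confounding by cell effects. It disappears if $t(G)=0$ in all cells, and $E[t(G)^2]$ is identified when $2k\le m$. This gives the following bounds.

**Proposition 1.** *Suppose that Assumption 1 holds. For every population and every square-integrable kernel,*

$$\Big|d'b(P)-E\Big[\Big(\bar\eta+\frac{1-\epsilon}{\epsilon}\hat t\Big)\bar Y\Big]\Big|\le\frac{\sqrt{E[t(G)^2]\,E[Y^2]}}{\epsilon}+\sqrt{E[V_G(\eta-\dot t_G)]\,E[V_F(Y)]}.\tag{2}$$

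*The five expectations in (2) are identified if $2k\le m$ and $n\ge2$.*

To illustrate, suppose that $\eta$ is uniform on an arbitrary cell-specific interval. Let $T$ be the mean of $k$ values of $\eta$ minus their midrange. Then $t(G)=0$. After rescaling the interval to $[0,1]$, the function $\eta-\dot t_G$ equals $[\eta^k-(1-\eta)^k]/2$ up to a constant. Its variance is at most $6V_G(\eta)/(2k+1)$. The bounds therefore have width $O(k^{-1/2})$, however poorly the cells predict $X$ and $Y$.

### 3.2 Location-scale cells

Using all restrictions together gives exact identification with cells of fixed size. Suppose that in each cell

$$Y=\mu+\sigma\xi,\qquad \xi\sim F_0,\tag{3}$$

where $\mu$ and $\sigma>0$ are cell-specific and $F_0$ is an unknown distribution with mean 0 and variance 1. The joint distribution of $(X,\xi)$ may depend on $(\mu,\sigma)$ and on other cell effects in any way.

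We call $h\in L^\infty(F_0)$ a *bounded score* of $F_0$ if, for some real $a$ and $c$,

$$E[h(\xi)g(\xi)]=E[(a+c\xi)g'(\xi)]\quad\text{for all }g\in C_c^\infty(\mathbb R).\tag{4}$$

With a smooth positive density, these are the bounded linear combinations of the usual location and scale scores.

**Theorem 1.** *Suppose that Assumption 1 and (3) hold, $n\ge8$, and the characteristic function of $F_0$ vanishes on no interval. If $E[\xi h(\xi)]=0$ for every bounded score $h$, then $E[Y|X]$ is identified and*

$$\mathcal B(P)=\{b(P)\}.$$

*Both conditions on $F_0$ hold if $\xi$ has finite moments of all orders and $E[e^{\lambda\xi}]<\infty$ either for all $\lambda>0$ or for all $\lambda<0$.*

The theorem covers normal, lognormal, gamma, Weibull and all bounded errors. It allows $m=q=1$ and any distribution of $X$. By symmetry, $d'b(P)$ is also identified if $\eta$ satisfies the conditions imposed on $Y$ and $m\ge8$. For comparison, when $\eta$ and $Y$ are both normal within cells, DGM's interval has length $2E[(V_G(\eta)V_F(Y))^{1/2}]$.

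**Sketch of the proof.** Statistics that are invariant to location and scale do not involve the cell effects. By Lemma 1, their covariances with the $X$ list identify a weighted regression of any bounded $\varphi(X)$ on $\xi$, up to a score. Two such regressions differ by a bounded function, so only bounded scores can create ambiguity.

### 3.3 General families

#### 3.3.1 Tangent spaces

Let $\mathcal G$ and $\mathcal F$ be Borel families of distributions with finite second moments. Let $\mathcal M$ be the set of populations with $G\in\mathcal G$ and $F\in\mathcal F$ almost surely. We assume that $E[XX']$ is nonsingular for some member of $\mathcal M$.

A *smooth functional* is a map $t(G)=\Gamma(Gg_1,\dots,Gg_r)$, with $\Gamma\in C^\infty(\mathbb R^r)$ and the $g_j$ bounded and continuous. Its derivative is $\dot t_G=\sum_j\partial_j\Gamma(Gg_1,\dots,Gg_r)\,g_j$. For $G\in\mathcal G$, define

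$$\mathcal T_G=\{h\in L^\infty(G):Gh=0,\ G(h\dot t_G)=0\text{ for every smooth }t\text{ vanishing on }\mathcal G\}.$$

We define $\mathcal T_F$ likewise. In parametric families, these spaces consist of bounded scores.

**Lemma 2.** *Let $\theta\mapsto G_\theta$ be a homeomorphism from an open subset of $\mathbb R^k$ onto $\mathcal G$, with the weak topology. Suppose that $\theta\mapsto G_\theta g$ is $C^\infty$ for all $g\in C_c^\infty$, and that the functionals $g\mapsto\partial_jG_\theta g$ are linearly independent. Then every $h\in\mathcal T_{G_\theta}$ satisfies $hG_\theta=\sum_jc_j\partial_jG_\theta$ for some $c\in\mathbb R^k$.*

We say that $\mathcal G$ is *rigid* if $\int xh\,dG=0$ for all $G\in\mathcal G$ and $h\in\mathcal T_G$, and similarly for $\mathcal F$. By Lemma 2, the normal, gamma and Poisson families have trivial tangent spaces, so they are rigid.

Our converse results require tangent directions to be attained by smooth submodels.

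**Assumption 2.** *For all $G\in\mathcal G$ and $h_1,\dots,h_k\in\mathcal T_G$, there is a $C^\infty$ map $\theta\mapsto g_\theta$ from a neighborhood of $0\in\mathbb R^k$ to $L^\infty(G)$ with $g_0=1$, $\partial_lg_0=h_l$ and $g_\theta G\in\mathcal G$. The same holds for $\mathcal F$.*

This is automatic when tangent spaces are trivial. It also holds for the logistic location family, Student location-scale families with finite variance, and the family of all positive distributions on a finite set with at least two points. None of these last three is rigid.

#### 3.3.2 Main results

We now consider a sequence of designs with growing cells, indexed for simplicity by $N=\min(n,m)$.

**Assumption 3.** *$N\to\infty$ and $\log\max(n,m)=O(\log N)$.*

The overlap $q$ may stay equal to one. For $P\in\mathcal M$, let $\mathcal B^\infty(P)$ be the set of limit points of sequences $\beta_N\in\mathcal B(P_N)$, where $P_N\in\mathcal M$ and $P_N\to P$. Convergence of populations means weak convergence together with convergence of $E(\|X\|^2+Y^2)$. Thus $\mathcal B^\infty(P)$ contains all limit points of $\mathcal B(P)$. It consists of the values that cannot be excluded uniformly over any neighborhood of $P$ in $\mathcal M$, even with infinitely many cells.

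**Theorem 2.** *Suppose that Assumptions 1 and 3 hold.*

*(i) If $\mathcal G$ or $\mathcal F$ is rigid, then $\mathcal B^\infty(P)=\{b(P)\}$ for all $P\in\mathcal M$. In particular, the diameter of $\mathcal B(P)$ tends to zero.*

*(ii) If neither is rigid and Assumption 2 holds, then $\mathcal B^\infty(P)$ is not a singleton for some $P\in\mathcal M$. Moreover, for each fixed $(n,m,q)\ne(1,1,1)$, $\mathcal B(P)$ is not a singleton for some $P\in\mathcal M$.*

The excluded design in (ii) is that of matched data. Part (ii) also shows that the score condition in Theorem 1 cannot be dropped. With logistic errors in both datasets, its conclusion fails at every cell size.

To describe the remaining ambiguity, let $\mathcal T_G\otimes\mathcal T_F$ be the set of finite sums $\sum_lh_lG\otimes\ell_lF$ with $h_l\in\mathcal T_G$ and $\ell_l\in\mathcal T_F$. Let $\mathcal B^{\mathcal T}(P)$ be the set of coefficients obtained by replacing each $\pi$ with a probability measure $\widetilde\pi$ such that

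$$\widetilde\pi-\pi\in\mathcal T_G\otimes\mathcal T_F.\tag{5}$$

We call $\mathcal F$ a *curve* if, for some bounded continuous $g_0$, the map $F\mapsto\vartheta=Fg_0$ is a bijection onto an open interval and $\vartheta\mapsto F_\vartheta\psi$ is $C^\infty$ for all $\psi\in C_c^\infty$. Univariate location families and the Bernoulli family are curves.

**Theorem 3.** *Suppose that Assumptions 1–3 hold and $P\in\mathcal M$. Then*

$$\mathcal B^{\mathcal T}(P)\subseteq\mathcal B^\infty(P)\subseteq\mathcal B^0(P).$$

*The first inclusion is an equality in each of the following cases:*

*(a) $\mathcal G$ and $\mathcal F$ are curves and, under $P$, $\pi$ is a function of $(G,F)$;*

*(b) the spaces $\mathcal T_G$ are finite-dimensional and, under $P$, $\pi$ is a function of $G$ alone and also of $F$ alone;*

*(c) $\mathcal G$ and $\mathcal F$ consist of all positive distributions on two finite sets. In this case, the three sets coincide.*

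In cases (a) and (b), the transport problem in each cell becomes a linear program with $\dim\mathcal T_G\times\dim\mathcal T_F$ unknowns. Case (c) shows that DGM's bounds remain sharp, in this limiting sense, for unrestricted categorical variables. This is so even if the datasets contain exactly the same people.

**An example.** Let $X=(X_o,1)'$. Suppose that $X_o$ and $Y$ equal arbitrarily correlated cell effects plus independent standard logistic errors, with cdf $\Lambda$. The location score is $2\Lambda-1$, and its covariance with the error is one. By (5), the admissible copula densities are $1+c(2u-1)(2v-1)$ with $|c|\le1$, and the within-cell covariance is then $c$. The limiting set for the slope is centered at its true value and has half-width $1/V(X_o)$. DGM's half-width is about $3.29/V(X_o)$.

## 4 Estimation and inference

We now fix $(n,m,q)$ and observe $K$ cells. Let $\phi_P$ be the characteristic function of the pair of lists and $\hat\phi_K$ its empirical counterpart. Let $\|\cdot\|_*$ be the $L^2$ norm under the standard normal distribution on $\mathbb R^{n+mp}$. Finally, let $\mathcal P$ be the set of populations with $E(\|X\|^3+|Y|^3)\le\overline M$, for a given $\overline M$. Define

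$$\mathrm{CS}_{1-\alpha}=\big\{b(\widetilde P):\widetilde P\in\mathcal P,\ \|\phi_{\widetilde P}-\hat\phi_K\|_*\le(\alpha K)^{-1/2}\big\}.$$

**Theorem 4.** *Suppose that Assumption 1 holds and $P\in\mathcal P$. Then $\Pr(\mathcal B(P)\subseteq\mathrm{CS}_{1-\alpha})\ge1-\alpha$ for every $K$. Moreover, almost surely, every neighborhood of $\mathcal B(P)$ contains $\mathrm{CS}_{1-\alpha}$ for all large $K$.*

The construction uses no model for the cell distributions. Yet it shrinks to a point whenever the population satisfies the conditions of Theorem 1.

**Remarks on the result.** We make no claim about the computational cost or the convergence rate of this set. With normal errors, identification exploits the tails, so we expect slow convergence. Proposition 1 is easier to apply, since for a given $\eta$ it involves only means of cell-level statistics. In the uniform example, with bounded variables and $n=m=q=k$, the average of $(\bar\eta+(m-1)\hat t)\bar Y$ across cells has bias $O(m^{-1/2})$ by (2). Its variance is $O(m/K)$, because $E[\hat t^2]=O(1/m)$.

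## 5 Conclusion

Whether two unmatched datasets share units matters for identification. With overlap, a restriction on one observed marginal distribution can replace an exclusion restriction, and bounded scores determine when it does. The results rely on independent sampling within cells and on a known overlap. Two questions remain open: the exact limiting set outside the cases of Theorems 2(i) and 3, and the optimal rates of estimation.

## A Proofs of the identification results

### A.1 Lemma 1 and Proposition 1

Condition on $\pi$. If unit $i$ of the $Y$ list is not shared, $\psi(Y_i)$ is independent of $\hat t$. If it is shared, it occupies each position of the kernel in a fraction $1/m$ of the terms of $\hat t$. Hence $E[\hat t\mid X_i,Y_i]$ equals $\dot t_G(X_i)/m$ plus a constant. Summing over the $q$ shared units and dividing by $n$ gives (1).

With $k=1$, (1) implies that for square-integrable $\varphi$,

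$$E[\varphi(X)Y]=E\big[\overline{\varphi(X)}\,\bar Y\big]+(1-\epsilon)E[\mathrm{Cov}_\pi(\varphi(X),Y)].\tag{6}$$

By (1) and (6), the difference on the left of (2) equals

$$(1-\epsilon)\big\{E[\mathrm{Cov}_\pi(\eta-\dot t_G,Y)]-\epsilon^{-1}E[t(G)Y]\big\}.$$

The Cauchy-Schwarz inequality gives (2). Finally, $t(G)^2$ and $V_G(\eta-\dot t_G)$ are polynomials of degree at most $2k$, and $V_F(Y)$ has degree 2. Their expectations are therefore those of observed U-statistics. ∎

### A.2 Theorem 1

We repeatedly use the following fact.

**(C)** *Let $U\subseteq\mathbb R$ be open, dense and symmetric, with $0\in U$. Let $\chi:U\to\mathbb C$ be continuous with $\chi(-s)=\overline{\chi(s)}$. If $\chi(s+u)=\chi(s)+\chi(u)$ whenever $s,u,s+u\in U$, then $\chi(s)=ics$ for some real $c$. If instead $\chi(s+u)=\chi(s)\chi(u)$ and $\chi(0)=1$, then $\chi(s)=e^{ics}$.*

This is classical on some interval $(-\delta,\delta)\subset U$. Then $\chi(s)-ics$, respectively $\chi(s)e^{-ics}$, takes the same value at any two points of $U$ less than $\delta$ apart. By density, it is constant. The additive conclusion also holds if $\chi(s)+\chi(u)+\chi(-s-u)=0$, since this forces $\chi(0)=0$ and $\chi(-s)=-\chi(s)$.

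For $Y_1,Y_2,Y_3$ i.i.d. from $F$, let $D=(Y_1-Y_3,Y_2-Y_3)$. For $s\in\mathbb R$ and $j\in\mathbb Z$, define

$$M_F(s)=E_F|Y_1-Y_2|^{is},\qquad H_F(s,j)=E_F\big[\|D\|^{is}e^{ij\arg D}\big].$$

The integrands are set to zero when $Y_1=Y_2$ and $D=0$, respectively. Let $M_0$ and $H_0$ correspond to $F_0$, and let $\phi_0$ be its characteristic function.

We have $M_0(0)>0$. Moreover, $M_0$ is the continuous boundary value of $z\mapsto E|\xi_1-\xi_2|^z$, which is analytic and not identically zero on $0<\mathrm{Re}\,z<2$. By Schwarz reflection, $M_0$ vanishes on no interval. Thus (C) applies on both $\{M_0\ne0\}$ and $\{\phi_0\ne0\}$. Fix $\widetilde P\sim P$.

**Step 1: (3) also holds under $\widetilde P$.** Under $P$, $M_F=\sigma^{is}M_0$ and $H_F=\sigma^{is}H_0$. Therefore,

$$\begin{aligned}M_F(0)&=M_0(0),\\ M_F(s)M_F(u)M_0(s+u)&=M_F(s+u)M_0(s)M_0(u),\\ H_F(s,j)M_0(s)&=M_F(s)H_0(s,j).\end{aligned}$$

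In each equation, the difference between the two sides is a polynomial in $F$ of degree at most 4, with a bounded kernel. As $n\ge8$, its mean squared modulus is identified. So the equations hold $\widetilde P$-almost surely for rational $(s,u)$, and then for all $(s,u)$ by continuity.

Take any $F$ satisfying them. Applying (C) to $M_F/M_0$ gives $M_F=\sigma^{is}M_0$ for some $\sigma>0$. Hence $H_F=\sigma^{is}H_0$. Now $H_F$ is the Fourier transform of the distribution of $(\log\|D\|,\arg D)$ on $\{D\ne0\}$. It follows that $D/\sigma$ is distributed as $D$ is under $F_0$. If $\phi$ is the characteristic function of $Y_1/\sigma$, this reads

$$\phi(s)\phi(u)\phi(-s-u)=\phi_0(s)\phi_0(u)\phi_0(-s-u).$$

Setting $u=0$ gives $|\phi|=|\phi_0|$, so $\phi/\phi_0$ is multiplicative. By (C), $Y_1/\sigma$ is distributed as a translate of $\xi$. Thus (3) holds, with $\mu$ and $\sigma$ the mean and standard deviation of $F$.

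**Step 2: invariant statistics.** Fix a bounded $\varphi$ and let $\xi=(Y-\mu)/\sigma$. Define $h$ by

$$F_0(hg)=\widetilde E[\sigma\,\mathrm{Cov}_\pi(\varphi(X),g(\xi))]-E[\sigma\,\mathrm{Cov}_\pi(\varphi(X),g(\xi))],\qquad g\in L^1(F_0).\tag{7}$$

The right-hand side is at most $2\|\varphi\|_\infty(\widetilde E\sigma+E\sigma)F_0|g|$ in absolute value. So $h$ exists, is bounded and has mean zero.

Let $T$ be a bounded function of six outcomes that is invariant under common increasing affine transformations. Consider the polynomial of degree 8

$$t(F)=(F^{\otimes6}T-F_0^{\otimes6}T)\,E_F|Y_1-Y_2|.$$

Under (3), $t(F)=0$ and, up to a constant,

$$\dot t_F(Y)=\sigma\,E|\xi_1-\xi_2|\sum_{j=1}^6E[T(\xi_1,\dots,\xi_6)\mid\xi_j=\xi].$$

The expectation of $\hat t\,\overline{\varphi(X)}$ is the same under $P$ and $\widetilde P$. By Lemma 1 and (7),

$$\frac{d}{d\tau}\Big|_{\tau=0}\big((1+\tau h)F_0\big)^{\otimes6}T=0.\tag{8}$$

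**Step 3: $h$ is a score.** In this step, a dot denotes the derivative in (8). The products $M_F(s)M_F(u)M_F(-s-u)$ and $H_F(s,j)M_F(-s)$ have bounded invariant kernels in at most six variables. Applying (8) to the first and using (C) gives $\dot M(s)=icsM_0(s)$ for some real $c$. Applying it to the second then gives $\dot H(s,j)=icsH_0(s,j)$.

Let $Q$ be the distribution of $D$ under $F_0$. By Fourier inversion in log-polar coordinates,

$$\int g\,d\dot Q=c\int z'\nabla g(z)\,dQ(z),\qquad g\in C_c^\infty(\mathbb R^2\setminus\{0\}).$$

Take $g(z)=(e^{i(sz_1+uz_2)}-1)\,\zeta(R^{-1}\log\|z\|)$, where $\zeta\in C_c^\infty$ equals one near zero. Let $R\to\infty$. Since $\dot Q$ has total mass zero and $Q$ has a first moment, the characteristic function $\Psi$ of $Q$ satisfies

$$\dot\Psi=c(s\partial_s+u\partial_u)\Psi.$$

Now divide by $\Psi=\phi_0(s)\phi_0(u)\phi_0(-s-u)$. The function $\chi(s)=[\dot\phi(s)-cs\phi_0'(s)]/\phi_0(s)$ then satisfies $\chi(s)+\chi(u)+\chi(-s-u)=0$. By (C), $\chi(s)=ias$. By continuity,

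$$E[h(\xi)e^{is\xi}]=E[(a+c\xi)\,is\,e^{is\xi}]\quad\text{for all }s,$$

which implies (4).

By hypothesis, $E[\xi h(\xi)]=0$. Taking $g(\xi)=\xi$ in (7) and using (6), we get $\widetilde E[\varphi(X)Y]=E[\varphi(X)Y]$. As $\varphi$ is arbitrary and the distribution of $X$ is identified, so are $E[Y|X]$ and $b(P)$.

**Step 4: the sufficient condition.** A one-sided exponential moment makes $\phi_0$ the boundary value of a nonzero analytic function, so it vanishes on no interval. Next, (4) implies $|E[(a+c\xi)g'(\xi)]|\le\|h\|_\infty E|g(\xi)|$. By smooth truncation, we may take $g(x)=(a+cx)^{2r}$. If $c\ne0$, this gives $2r|c|\le\|h\|_\infty$ for all $r$, which is impossible. So $c=0$. Taking $g(x)=e^{\lambda x}$ then gives $|a\lambda|\le\|h\|_\infty$ for arbitrarily large $|\lambda|$. Hence $a=0$ and $h=0$. ∎

### A.3 Lemma 2

Fix $\theta_0$. Choose $g_1,\dots,g_k\in C_c^\infty$ such that $\theta\mapsto(G_\theta g_j)_j$ has an invertible Jacobian at $\theta_0$. Let $J$ be a smooth map from $\mathbb R^k$ to the parameter set that inverts it on a neighborhood $U$ of $\theta_0$. By the homeomorphism property, some smooth functional $\chi$ equals one at $G_{\theta_0}$ and vanishes at $G_\theta$ for $\theta\notin U$. For any $g\in C_c^\infty$, the smooth functional

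$$t(G)=\chi(G)\big[Gg-G_{J(Gg_1,\dots,Gg_k)}g\big]$$

vanishes on $\mathcal G$. Orthogonality of $h$ to its derivative at $G_{\theta_0}$ reads $G_{\theta_0}(hg)=\sum_jc_j\partial_jG_{\theta_0}g$, where $c$ does not depend on $g$. ∎

### A.4 Two lemmas on equivalent populations

We first record a compactness property. If $\|X\|^2$ and $Y^2$ are uniformly integrable along a sequence of populations, then a subsequence converges. Indeed, tightness of the mean measures implies tightness of the distributions of $\pi$. Also, $E[XX']$ and $E[XY]$ are continuous under convergence of populations.

Equivalent populations give the same distribution to $X$ and the same distribution to $Y$. Hence $\mathcal B^\infty(P)$ is the set of all $b(\widetilde P)$ such that, along a subsequence,

$$P_N\in\mathcal M,\qquad\widetilde P_N\sim P_N,\qquad P_N\to P,\qquad\widetilde P_N\to\widetilde P.\tag{9}$$

**Lemma 3.** *Suppose that Assumptions 1 and 3 and (9) hold, with $P\in\mathcal M$. Then $(G,F)$ has the same distribution under $P$ and $\widetilde P$. Moreover, $\Delta=\widetilde E[\pi|G,F]-E[\pi|G,F]$ satisfies*

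$$E[\Delta(\dot t_G\otimes\dot u_F)\mid G]=0\tag{10}$$

*for every smooth $t$ vanishing on $\mathcal G$ and every smooth $u$. The same holds with $G$ and $F$ exchanged.*

*Proof.* First let $t=\Gamma(Gg)$ and $u=\Upsilon(Ff)$ be any smooth functionals, where the vectors $g$ and $f$ have entries in $[-1,1]$. Truncate the Chebyshev series of $\Gamma$ and $\Upsilon$ at total degree $L=\lfloor N^{1/10}\rfloor$. The resulting polynomials $\Gamma_L$ and $\Upsilon_L$ have $C^1$ errors $O(N^{-a})$ on the cubes, for every $a$. By Assumption 3, these errors are $o(\epsilon)$. Let $\hat t$ and $\hat u$ be the U-statistics for $\Gamma_L(Gg)$ and $\Upsilon_L(Ff)$.

Write $\pi=G\otimes F+C$ and $\Sigma=\mathrm{Cov}_\pi(g(X),f(Y))$. With $(m)_j$ the falling factorial, we claim that

$$E[\hat t\hat u\mid\pi]=\sum_{j=0}^{\min(q,L)}\frac{\binom qj}{(m)_j(n)_j}\big\langle\nabla^j\Gamma_L(Gg)\otimes\nabla^j\Upsilon_L(Ff),\Sigma^{\otimes j}\big\rangle.\tag{11}$$

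To see this, expand $(G\otimes F+C)^{\otimes q}$. Since $C$ has null marginals, in a term with $j$ factors $C$ we may center both statistics in each of the $j$ corresponding arguments. The identity $G^{\otimes m}\hat t=\Gamma_L(Gg)$ holds for all signed measures of mass one. Differentiating it in the directions $\delta_{x_1}-G,\dots,\delta_{x_j}-G$ shows that the centered version of $\int\hat t\,dG^{\otimes(m-j)}$ is

$$\nabla^j\Gamma_L(Gg)[g(x_1)-Gg,\dots,g(x_j)-Gg]/(m)_j.$$

The same applies to $\hat u$, and (11) follows.

By Markov's polynomial inequality, partial derivatives of $\Gamma_L$ of order $j$ are bounded by $L^{2j}\|\Gamma_L\|_\infty$. Also, $(m)_j(n)_j\ge(mn/4)^j$ for $j\le L$ and large $N$. For $j\ge1$, the $j$-th term of (11) is thus at most $(C_1L^4\epsilon)^j$ in absolute value. As $\epsilon\le1/N$, the terms with $j\ge2$ sum to $O(L^8\epsilon^2)=o(\epsilon)$. Uniformly in $\pi$,

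$$E[\hat t\hat u\mid\pi]=t(G)u(F)+\epsilon\,\mathrm{Cov}_\pi(\dot t_G,\dot u_F)+o(\epsilon).\tag{12}$$

The left-hand side has the same mean under $P_N$ and $\widetilde P_N$. Hence $\widetilde E[t(G)u(F)]=E[t(G)u(F)]$. These products determine the distribution of $(G,F)$, which proves the first claim.

Now let $t$ vanish on $\mathcal G$. The smooth functional $t^2$ is uniformly within $O(N^{-a})$ of a polynomial of degree $L$, whose mean is identified. Since $t^2=0$ under $P_N$, its mean under $\widetilde P_N$ is $O(N^{-a})$ for every $a$. So $t(G)u(F)$ has mean $o(\epsilon)$ under both populations.

Take expectations in (12), divide by $\epsilon$ and pass to the limit. The covariance is a bounded continuous function of $\pi$, so it has the same mean under $P$ and $\widetilde P$. That is, $E[\Delta(\dot t_G\otimes\dot u_F)]=0$. Finally, replace $t$ by $\chi t$ for an arbitrary smooth functional $\chi$. On $\mathcal G$, its derivative is $\chi(G)\dot t_G$. This gives (10). ∎

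**Lemma 4.** *Suppose that Assumptions 1 and 2 hold. Let $\pi$ and $\widetilde\pi$ have marginals $G\in\mathcal G$ and $F\in\mathcal F$ and satisfy (5). Suppose that both dominate $\gamma\,G\otimes F$ for some $\gamma>0$.*

*(i) As $N\to\infty$, there exist $P_N\sim\widetilde P_N$ in $\mathcal M$ converging to the point masses at $\pi$ and $\widetilde\pi$.*

*(ii) If $\int xy\,d(\widetilde\pi-\pi)\ne0$, then for any fixed design with $nm>q$, two equivalent populations in $\mathcal M$ have different values of $E[XY]$.*

*Proof.* **Step 1: a family of cell distributions.** Write $\widetilde\pi-\pi=\sum_{l=1}^kh_lG\otimes\ell_lF$. Let $G_\theta=g_\theta G$ and $F_\vartheta=f_\vartheta F$ be the submodels given by Assumption 2. For $z=(\theta,\vartheta)$, put

$$v(z)=\sum_l\partial_lg_\theta\otimes\partial_lf_\vartheta.$$

This is a $C^\infty$ map into the Banach space of those $v\in L^\infty(G\otimes F)$ for which $v\,(G\otimes F)$ has null marginals.

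Multiply $v$ by a cutoff and expand it in a real Fourier series. Near zero, $v(z)=\sum_{i\ge1}\chi_i(z)\hat v_i$. Here the $\chi_i$ are sines and cosines ordered by frequency, with Lipschitz constants $O(i)$, and $\|\hat v_i\|_\infty$ decays faster than any power of $i$. Put $e_i=i^3\hat v_i$ and $c_i(z)=i^{-3}[\chi_i(z)-\chi_i(0)]$. Then

$$v(z)=v(0)+\sum_ic_i(z)e_i,\qquad\sum_i\|e_i\|_\infty<\infty,\qquad\sum_i|c_i(z)|=O(\|z\|).\tag{13}$$

For $s\in[0,1]$, $\|z\|_\infty\le\tau$ and $\rho,a_1,a_2,\ldots\in[-\delta,\delta]$, define

$$A=\pi-G\otimes F+\Big(sv(0)+\sum_ia_ie_i\Big)G\otimes F,\qquad\Pi=G_\theta\otimes F_\vartheta+e^\rho A.$$

The marginals of $\Pi$ are $G_\theta$ and $F_\vartheta$. Moreover, $\Pi-e^\rho[(1-s)\pi+s\widetilde\pi]$ has a density with respect to $G\otimes F$ that is uniformly $O(\delta+\tau)$. So $\Pi$ is a probability measure for small $\delta$ and $\tau$, with uniformly bounded second moments.

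**Step 2: a differential equation.** Let $S$ be a bounded statistic that is symmetric within each list. Let $\Psi(s,z,\rho,a)$ be its mean in a cell with distribution $\Pi$. Denoting integration against a product of measures by brackets,

$$\Psi=\sum_{j=0}^q\binom qje^{j\rho}\,S[A^j,G_\theta^{m-j},F_\vartheta^{n-j}].$$

Define

$$\mathcal D=\partial_s+\sum_ic_i(z)\partial_{a_i},\qquad\Box=\sum_l\partial_{\theta_l}\partial_{\vartheta_l}.$$

By (13), $\mathcal DA=\sum_l\partial_lG_\theta\otimes\partial_lF_\vartheta$. For $j<N$, put

$$S_j=\sum_lS[A^j,\partial_lG_\theta,G_\theta^{m-j-1},\partial_lF_\vartheta,F_\vartheta^{n-j-1}],$$

and let $S_N=0$. By the symmetry of $S$, it does not matter whether $\partial_lG_\theta$ and $\partial_lF_\vartheta$ are attached to the same unit or to different ones. Hence

$$\mathcal D\Psi=\sum_j\binom qj(q-j)e^{(j+1)\rho}S_j,\qquad\Box\Psi=\sum_j\binom qj(m-j)(n-j)e^{j\rho}S_j.$$

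Comparing coefficients gives $\mathcal L\Psi=0$, where

$$\mathcal L=(m+1-\partial_\rho)(n+1-\partial_\rho)\mathcal D-e^\rho(q-\partial_\rho)\Box.\tag{14}$$

**Step 3: integration by parts.** Fix a $C^\infty$ density supported in $[-1,1]$. Let $\nu$ be the product distribution of $(z,\rho,a)$ under which the coordinates of $z/\tau$, $\rho/\delta$ and $a/\delta$ have this density. For $s\in\{0,1\}$, let $P^s$ be the distribution of $\Pi$ under $\nu$.

Let $\Phi(\Pi)$ be either the mean of a statistic $S$ or $\int xy\,d\Pi$. Integrating out $\partial_s$ and moving all other derivatives onto the densities yields

$$\frac1{(m+1)(n+1)}\int\!\!\int_0^1\mathcal L(\Phi\circ\Pi)\,ds\,d\nu=\int\Phi\,d(P^1-P^0+R).\tag{15}$$

Here $R$ is a signed measure on the range of $\Pi$ that does not depend on $\Phi$. The series over $i$ converges absolutely by (13). The measure $R$ collects three kinds of terms:

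- those combining $\partial_s$ with derivatives in $\rho$, of total variation $O(1/N)$;
- those containing some $c_i(z)\partial_{a_i}$, of total variation $O(\tau)$ by (13);
- those containing $\Box$, of total variation $O(q/(nm\tau^2))=O(1/(N\tau^2))$.

The constants depend on $\delta$, but not on $\tau$ or the design.

By (14), the left-hand side of (15) vanishes for every statistic $S$. Taking $S=1$ shows that the positive and negative parts $R^+$ and $R^-$ have the same mass, say $r$. Therefore

$$P_N=\frac{P^0+R^-}{1+r}\qquad\text{and}\qquad\widetilde P_N=\frac{P^1+R^+}{1+r}$$

are exactly equivalent populations in $\mathcal M$. With $\tau=N^{-1/3}$, we have $r\to0$ for each fixed $\delta$. Letting $\delta\to0$ slowly enough proves (i).

For (ii), take $\Phi(\Pi)=\int xy\,d\Pi$ and put $w(z)=\int xy\,v(z)\,dG\,dF$. Then $\mathcal D(\Phi\circ\Pi)=e^\rho w(z)$ and $\Box(\Phi\circ\Pi)=w(z)$. Thus $\mathcal L(\Phi\circ\Pi)=(nm-q)e^\rho w(z)$. Since $w(0)\ne0$, (15) is nonzero for small $\tau$. ∎

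### A.5 Theorem 2

(i) Suppose that $\mathcal G$ is rigid; the other case is symmetric. Let $\widetilde P$ satisfy (9), and fix a bounded continuous $\psi$. The signed measure $g\mapsto E[\Delta(g\otimes\psi)\mid G]$ has a bounded, mean-zero density $h_G$ with respect to $G$. By (10) with $u(F)=F\psi$, we have $G(h_G\dot t_G)=0$ almost surely for each smooth $t$ vanishing on $\mathcal G$.

One null set works for all such $t$. Indeed, for each $t$, the pairs $(E[\pi|G],\widetilde E[\pi|G])$ violating the equality form an open subset of a separable metric space. The union of these sets is therefore a countable union.

Hence $h_G\in\mathcal T_G$ almost surely. Rigidity gives $\widetilde E[X\psi(Y)]=E[X\psi(Y)]$. Letting $\psi$ run through truncations of $y$ yields $b(\widetilde P)=b(P)$. The statement on the diameter follows because the sets $\mathcal B(P)$ are uniformly bounded.

(ii) Choose $G\in\mathcal G$, $F\in\mathcal F$, $h\in\mathcal T_G$ and $\ell\in\mathcal T_F$ with $\int xh\,dG\ne0$ and $\int y\ell\,dF\ne0$. Rescale so that $\|h\otimes\ell\|_\infty\le1/2$. Apply both parts of Lemma 4 to $\pi=G\otimes F$ and $\widetilde\pi=(1+h\otimes\ell)\pi$. To make $E[XX']$ nonsingular, mix all the resulting populations with one fixed member of $\mathcal M$. This preserves equivalence, and the values of $E[XY]$ remain different. ∎

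### A.6 Theorem 3

Consider the pairs $(P,\widetilde P)$ for which (9) holds along the whole sequence. They form a convex set, by mixing, and a closed set, by a diagonal argument. By Lemma 4, this set contains the pair of point masses at $(1-\gamma)\pi+\gamma G\otimes F$ and $(1-\gamma)\widetilde\pi+\gamma G\otimes F$ whenever (5) holds. Letting $\gamma\to0$, it contains $(\delta_\pi,\delta_{\widetilde\pi})$.

For a random pair $(\pi,\widetilde\pi)$ satisfying (5), the set therefore contains the two empirical distributions of any i.i.d. sample of such pairs. By the law of large numbers, it contains their limit. This proves $\mathcal B^{\mathcal T}(P)\subseteq\mathcal B^\infty(P)$.

Next, let $\widetilde P$ satisfy (9). By Lemma 3, replacing $\pi$ with $\widetilde E[\pi|G,F]$ preserves its marginals and yields $b(\widetilde P)$. Thus $\mathcal B^\infty(P)\subseteq\mathcal B^0(P)$. In case (c), every signed measure with null marginals belongs to $\mathcal T_G\otimes\mathcal T_F$, so the three sets coincide.

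In cases (a) and (b), $\Delta=\widetilde E[\pi|G,F]-\pi$. It remains to show that $\Delta\in\mathcal T_G\otimes\mathcal T_F$. We first prove that, almost surely,

$$\Delta(\dot t_G\otimes\psi)=0\tag{16}$$

for each $\psi\in C_c^\infty$ and each smooth $t$ vanishing on $\mathcal G$. In case (b), this is (10) with $u(F)=F\psi$, since $\Delta$ is a function of $G$.

In case (a), let $\omega$ be smooth with compact support in the parameter interval of $\mathcal F$, and take

$$u(F)=\omega(Fg_0)\,F\psi-\int_{-\infty}^{Fg_0}\omega'(\vartheta)\,F_\vartheta\psi\,d\vartheta.$$

At $F=F_\vartheta$, its derivative is $\omega(\vartheta)\psi$. Since $\omega$ is arbitrary, (10) implies (16). Moreover, the functionals $\omega(Fg_0)(F\psi-F_{Fg_0}\psi)$ vanish on $\mathcal F$. They show that $\ell\in\mathcal T_F$ is determined by $F(\ell g_0)$. So tangent spaces of curves have dimension at most one.

As in Section A.5, (16) holds outside one null set for all $t$ and for a countable determining class of functions $\psi$. It then holds for all bounded measurable $\psi$. Thus $\Delta(\cdot\otimes\psi)$ has its density in $\mathcal T_G$. By symmetry, $\Delta(g\otimes\cdot)$ has its density in $\mathcal T_F$ for every bounded $g$. If $h_1,\dots,h_k$ is an $L^2(G)$-orthonormal basis of $\mathcal T_G$, we obtain

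$$\Delta=\sum_lh_lG\otimes\Delta(h_l\otimes\cdot)\in\mathcal T_G\otimes\mathcal T_F.\qquad∎$$

## B Proof of the statistical result

### B.1 Theorem 4

Since $E\|\hat\phi_K-\phi_P\|_*^2\le1/K$, Markov's inequality gives $\|\hat\phi_K-\phi_P\|_*\le(\alpha K)^{-1/2}$ with probability at least $1-\alpha$. Any $\widetilde P\sim P$ belongs to $\mathcal P$ and has $\phi_{\widetilde P}=\phi_P$. This proves coverage.

By the strong law of large numbers in Hilbert space, $\|\hat\phi_K-\phi_P\|_*\to0$ almost surely. On this event, take any $b(\widetilde P_K)\in\mathrm{CS}_{1-\alpha}$ along a subsequence. By the moment bound and the compactness property in Section A.4, a further subsequence of $\widetilde P_K$ converges to some $\widetilde P$.

The conditional characteristic function of the lists is bounded and continuous in $\pi$. So $\phi_{\widetilde P_K}\to\phi_{\widetilde P}$ pointwise, and hence in $\|\cdot\|_*$. It follows that $\phi_{\widetilde P}=\phi_P$, that is, $\widetilde P\sim P$. Therefore $b(\widetilde P_K)\to b(\widetilde P)\in\mathcal B(P)$, and no such sequence can stay outside a neighborhood of $\mathcal B(P)$. ∎
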